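# Integrated Gradient Correction: Statistically Efficient Federated Adam with Logarithmically Many Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient correction adds a control variate to each client's gradient before an adaptive optimizer processes it, so that the global minimizer becomes a fixed point of federated training. This reasoning assumes exact gradients. With noisy gradients, Adam with fixed decay rates can settle at the wrong point even when client drift is corrected perfectly. We show that one more pre-estimation term, the running sum of the global trackers, removes this error at no asymptotic cost in variance. On strongly convex problems with heterogeneous clients and partial participation, the resulting method, `FA-IGC`, has the same limiting Gaussian law as empirical risk minimization on all the samples drawn. This holds for Adam with any fixed $\beta_1\le\beta_2$, and for smoothed Lion and Muon. Over $T$ rounds, each client refreshes its tracker only $O(\log T)$ times. We prove a matching $\Omega(\log T)$ lower bound for zero-respecting corrections, which holds however often the models are averaged.

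## 1 Introduction

In federated learning (FL), clients with different data train one model by alternating local updates with averaging. They increasingly use adaptive optimizers such as Adam (Kingma & Ba, 2015). These optimizers are nonlinear, so the average local update need not vanish at the minimizer $x^*$ of the average loss (Wang et al., 2021).

Chen et al. (2025) address this with `FAdamGC`. Each client keeps a *tracker* of its own gradient, and the difference between the global and local trackers is added to the gradient before the moments are computed. The design rests on a fixed-point argument: at $x^*$, every corrected gradient is zero. Their *selective tracking* saves communication by refreshing only some trackers in each round.

With stochastic gradients, the corrected gradient at $x^*$ only has mean zero, and Adam can turn an input of mean zero into an output of nonzero mean. Also, selective tracking still sends a number of trackers that is linear in the number of rounds $T$. This suggests two questions:

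1. *Is there a pre-estimation correction under which a noisy, unmodified adaptive optimizer finds $x^*$ with **optimal statistical accuracy**?*
2. *How **few tracker refreshes** does such a correction need?*

**Key Challenges.** The required correction depends on the optimizer and on the unknown noise law of every client, so it must be learned during training. Clients also respond to their inputs with different, nonlinear gains. Even after the bias is removed, one would expect this to weight the samples unevenly and increase the variance.

**Our Contributions.**

- We propose `FA-IGC`, which adds the running sum of the global trackers to the correction. It computes the correction from raw gradients alone and leaves the optimizer unchanged (Sec. 4).
- We prove that its averaged model attains the optimal asymptotic covariance with $O(\log T)$ refreshes (Theorem 5.4). The covariance does not depend on the optimizer. To our knowledge, no earlier result gives this covariance for Adam with fixed decay rates, even on one machine. Without the new term, the same method converges to a different point (Proposition 5.5).
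- We prove that $\Omega(\log T)$ refreshes are necessary, even with exact gradients, full participation and unlimited model averaging (Theorem 5.6).

## 2 Related Works

**Drift Correction in FL.** `SCAFFOLD` (Karimireddy et al., 2020) uses trackers for local SGD. Mangold et al. (2025) and Tovmasyan et al. (2026) give refined analyses. Chen et al. (2025) and Takezawa et al. (2025) place the correction ahead of a nonlinear optimizer. Their guarantees are non-convex rates up to constants, with tracker uploads in every round. Li et al. (2022) prove a central limit theorem for local SGD. Jordan et al. (2019) obtain efficient estimators from few gradient exchanges by solving corrected local problems on stored data.

**Bias of Adaptive Optimizers.** Reddi et al. (2018) show that Adam can fail, and repair it with a running maximum. Dereich & Jentzen (2024) show that Adam with fixed decay rates approaches a zero of a modified vector field. Dereich et al. (2025) show, for a class of quadratics, that this zero is the minimizer only for symmetric data. The central limit theorems of Barakat et al. (2021) and An & Huo (2026) use decay rates that vary with time. Error feedback (Karimireddy et al., 2019) repairs sign updates by making the iterates follow SGD, using the optimizer's output at every step.

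**Ideas We Borrow.** Removing a constant error by integrating it is classical in control (Francis & Wonham, 1976) and underlies Bregman iteration (Osher et al., 2005). Grokfast (Lee et al., 2024) adds a slow gradient average to an optimizer's input, for a different purpose. We also use iterate averaging (Polyak & Juditsky, 1992), the Poisson equation method (Benveniste et al., 1990), and the chain constructions of Nesterov (2004) and Arjevani & Shamir (2015).

## 3 Background and Preliminaries

**System Model.** We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Client $i$ observes $g=\nabla f_i(x)+\xi_i(x;\zeta)$, where $\zeta\sim\mathcal D_i$ is a fresh sample and $\mathbb E\,\xi_i(x;\zeta)=0$. In round $t$, a uniformly random set of $S$ clients takes $K$ local steps from the server model $x_t$. The average of their results is $x_{t+1}$. All samples and client sets are independent.

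**Local Optimizers.** Let $g_0,g_1,\dots$ be the inputs a client's optimizer has received, newest first and padded with zeros. At local step $k$, the optimizer returns a direction $u=\mathcal O_{i,k}(g_0,g_1,\dots)$. Adam acts coordinatewise by

$$m=(1-\beta_1)\sum_{l\ge0}\beta_1^lg_l,\qquad v=(1-\beta_2)\sum_{l\ge0}\beta_2^lg_l^2,\qquad u=\frac{m}{\sqrt v+\epsilon}.\tag{1}$$

As in Chen et al. (2025), we omit the initialization bias factors. If $m$ is reset in every round, as in `FAdamGC`, its sum stops at $l=k-1$.

**Gradient Correction.** Client $i$ stores an estimate $y_i$ of its gradient and feeds $g-y_i+y$ to its optimizer, where $y=\frac1n\sum_iy_i$. In this paper, a *refresh* updates all $n$ trackers and costs one vector per client.

**Statistical Benchmark.** Let $H=\nabla^2f(x^*)$ and $\Sigma=\frac1n\sum_i\operatorname{Cov}\xi_i(x^*;\zeta)$. In $T$ rounds the clients draw $SKT$ samples. The minimizer of the average of their empirical risks has asymptotic covariance $H^{-1}\Sigma H^{-1}/(SKT)$. This is the usual local minimax benchmark (Duchi & Ruan, 2021), and we call a method that attains it *efficient*.

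## 4 Design of FA-IGC

### 4.1 Motivation and Challenges

**Why Is Drift Correction Not Enough?** Suppose the inputs of client $i$ have mean $e$ and the noise law found at $x$. Define its *mean response* by

$$\Phi_i(e;x)=\frac1K\sum_{k=1}^K\mathbb E\,\mathcal O_{i,k}\big(e+\xi_i(x;\zeta_0),\,e+\xi_i(x;\zeta_1),\dots\big),\qquad \Phi=\frac1n\sum_i\Phi_i.\tag{2}$$

With perfect drift correction and small steps, the model moves along $-\Phi(\nabla f(x);x)$. It stops where $\nabla f(x)=b(x)$, with $b(x)$ the zero of $\Phi(\cdot\,;x)$.

This *offset* $b(x)$ need not vanish. Take $\beta_1=\beta_2=0$, and let the noise be $2$ with probability $1/3$ and $-1$ otherwise. Then

$$\Phi(0;x)=\tfrac23\Big(\tfrac1{2+\epsilon}-\tfrac1{1+\epsilon}\Big)<0.$$

**Problem with Existing Remedies.** Smaller steps and more clients leave the offset unchanged. The usual remedies alter the optimizer. `FAdamGC` uses a running maximum of $v$, and the revised analysis of Chen et al. (2026) lets $\beta_1$ depend on $T$.

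### 4.2 Federated Adaptive Optimization with Integrated Gradient Correction (FA-IGC)

**Key Idea.** The offset can be observed: when the model is at rest, it is the mean of the optimizers' inputs. We therefore add a common vector $a$ to every input and update it as a moving average of those inputs. If $y$ is the newly measured mean gradient, the mean input was $y+a$, so

$$a\leftarrow(1-\alpha)a+\alpha(y+a)=a+\alpha y .$$

This update is at rest only when $y=0$, whatever the optimizer.

**FA-IGC Algorithm.** Training is divided into epochs, and the correction is constant within each. A gain $\Lambda\ge1$ handles noise whose law changes quickly with $x$. For additive noise we take $\Lambda=1$.

---

**Algorithm 1:** `FA-IGC`

**Input:** initial model $x^0$, epoch lengths $N_0,\dots,N_{J+M}$, constants $\Lambda,\Gamma,\alpha$.

1. **Epoch 0.** For $N_0$ rounds, each sampled client evaluates $K$ stochastic gradients at $x^0$. Let $y_i^1$ be the mean of client $i$'s gradients. Set $y^1=\frac1n\sum_iy_i^1$ and $a^1=0$.
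2. **For each epoch** $j=1,\dots,J+M$:
   - Run $N_j$ rounds of model averaging with local step size $\Gamma/(KN_j)$. Client $i$ feeds its optimizer
   $$\hat g=g-y_i^j+\Lambda y^j+a^j .$$
   - Refresh: let $y_i^{j+1}$ be the mean of all raw gradients that client $i$ computed in this epoch.
   - Set $y^{j+1}=\frac1n\sum_iy_i^{j+1}$ and $a^{j+1}=a^j+\alpha\Lambda y^{j+1}$.
3. **Output** the mean $\bar x$ of the server models $x_t$ over the rounds of the last $M$ epochs.

---

**Communication.** A client that was never sampled in an epoch keeps its old tracker, initially zero. The last refresh is needed only in the analysis, so there are $J+M$ refreshes. Each can be collected in $\lceil n/S\rceil$ additional rounds.

## 5 Convergence Analysis

The proofs are in Appendices A–C.

**Assumption 5.1** (Losses and Noise).

1. Each $f_i$ is $L$-smooth, each $f_i-f$ is $\delta$-smooth, $f$ is $\mu$-strongly convex, and $\|x^0-x^*\|\le D$.
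2. $\|\nabla f(x)-H(x-x^*)\|\le L_2\|x-x^*\|^2$ for all $x$.
3. $\|\xi_i(x;\zeta)\|\le\sigma$, and $\xi_i(\cdot\,;\zeta)$ is $\ell$-Lipschitz.

One can always take $\delta=2L$. The $f_i$ may be non-convex, and the gradients $\nabla f_i(x^*)$ may be arbitrarily large. Regularized logistic regression with bounded features is an example.

**Assumption 5.2** (Local Optimizers).

1. *Fading memory.* $\mathcal O_{i,k}(0)=0$, and there are $A>0$ and $\vartheta\in[0,1)$ such that, for bounded input sequences,
$$\|\mathcal O_{i,k}(g)-\mathcal O_{i,k}(g')\|\le A(1-\vartheta)\sum_{l\ge0}\vartheta^l\|g_l-g_l'\|.$$
2. *Monotone response.* There are $b_0\ge0$ and $c>0$ such that each $\Phi(\cdot\,;x)$ is the gradient of a convex function. This function is $c$-strongly convex on $\{\|e\|\le b_0+1\}$, and its minimizer satisfies $\|b(x)\|\le b_0$.

**Proposition 5.3.** *Under Assumption 5.1, Assumption 5.2 holds for:*

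*(a) Adam with $0\le\beta_1\le\beta_2<1$ and $\epsilon>0$, with or without momentum reset. The hyperparameters may differ across clients, and the constants do not depend on $d$.*

*(b) Updates $u=\nabla\mathcal K(\sum_lp_lg_l)$, where $(p_l)$ is a probability vector with exponential decay, and $\mathcal K$ is smooth, convex, minimized at $0$ and strongly convex on bounded sets.*

Part (b) includes momentum SGD and Lion with the sign replaced by $m/\sqrt{m^2+\epsilon^2}$. It also includes Muon with the polar factor of a matrix $X$ replaced by $X(X^\top X+\epsilon^2I)^{-1/2}$.

To set the parameters, let

$$\kappa=L/\mu,\qquad R=4\sqrt\kappa\,(\Lambda LD+b_0+1),\qquad \bar c=c/R,\qquad \Delta=\delta+(\Lambda-1)L .$$

Fix any $\Lambda\ge1$ with

$$\iota:=\frac{A^3\ell^2R}{c^3\Lambda^2\mu^2}\le2^{-15}.\tag{3}$$

Such a $\Lambda$ exists because $R$ is affine in $\Lambda$, and $\Lambda=1$ works when $\ell=0$. Then set

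$$h=\min\Big\{1,\ \Big(\frac{\bar c}{A}\Big)^{3/2}\frac{\Lambda\mu}{32\Delta}\Big\},\qquad \Gamma=\frac{h}{\bar c\Lambda\mu},\qquad \alpha=\frac h{512},\tag{4}$$

with $h=1$ if $\Delta=0$. None of these depends on the horizon. For an integer $N$, let

$$J=\Big\lceil\tfrac2\alpha\log N\Big\rceil,\qquad N_j=\Big\lceil\max\big\{\sqrt N,\ N(1-\alpha/4)^{\max(J-j,0)}\big\}\Big\rceil.\tag{5}$$

The total number of training rounds is $T=\sum_jN_j=MN+O(N)$.

**Theorem 5.4.** *Let Assumptions 5.1 and 5.2 hold, with parameters (3)–(5). Let $\bar\xi$ be the mean of $\xi_i(x^*;\zeta)$ over the $SKMN$ samples drawn in the last $M$ epochs. There is a constant $C$ such that, for $N\ge C$ and $1\le M\le N$, some event $\mathcal E$ of probability at least $1-C/N^2$ satisfies*

$$\mathbb E\Big[\big\|\bar x-x^*+H^{-1}\bar\xi\big\|^2\,\mathbf 1_{\mathcal E}\Big]\le\frac{C}{MN}\Big(\frac1M+\frac MN\Big).\tag{6}$$

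*The constant depends only on $n,S,K,\Lambda$ and the constants in the assumptions, and not on $d$. If $M\to\infty$ and $M/N\to0$, then*

$$\sqrt{SKT}\,(\bar x-x^*)\ \Longrightarrow\ \mathcal N\big(0,\ H^{-1}\Sigma H^{-1}\big).\tag{7}$$

*In particular, $M=\lceil\log N\rceil$ gives (7) with at most $1025\,h^{-1}\log T+2$ refreshes.*

**Novelty in the Proof.** We never linearize the optimizer. The increments of $a$ are proportional to the epoch means of the raw gradients. Once $a$ has settled, the raw gradients must therefore average to almost zero, which is the estimating equation of empirical risk minimization. The optimizer only has to keep the loop stable, so it does not appear in (7).

**Remark.** For additive noise and sufficiently small $\delta$, we have $h=1$. The number of refreshes is then an absolute constant times $\log T$, whatever $\kappa$ and $\epsilon$ are. A method that used refreshes only as gradient evaluations would need order $\sqrt\kappa\log T$ of them in high dimension (Nesterov, 2004). In this regime the local optimizers solve the problem, and the refreshes calibrate them. The case $n=1$ gives an efficient form of single-machine Adam.

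Table 1: Comparison with the closest guarantees. The first two rows concern non-convex losses.

| Method | Local optimizer | Guarantee | Tracker uploads |
|---|---|---|---|
| `FAdamGC` (Chen et al., 2025) | Adam with running maximum | rate up to constants | every round |
| `FA-GC` (Chen et al., 2026) | Adam, $\beta_1$ depends on $T$ | rate up to constants | every round |
| Dereich & Jentzen (2024) | Adam, fixed decay rates | convergence to a shifted point | one machine |
| An & Huo (2026) | Adam, varying decay rates | central limit theorem | one machine |
| `FA-IGC` (Thm. 5.4) | Adam, fixed $\beta_1\le\beta_2$ | efficient central limit theorem | $O(\log T)$ per client |

Accurate trackers alone do not give this result.

**Proposition 5.5.** *In Theorem 5.4, let $\ell=0$ and $\Lambda=1$, so that $b(x)\equiv b$. If $a^j$ is held at zero, then as $N\to\infty$, $\bar x$ converges in probability to the solution of $\nabla f(x)=b$.*

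We now turn to the second question. In a *protocol with $r$ refreshes*, client $i$ feeds $g+c_i$ to its optimizer. The correction $c_i$ starts at zero and is changed by the server only at refreshes. At a refresh, the server may receive every gradient computed so far. In other rounds it receives the average of the local models. The number of rounds, the number of local steps and the step sizes are arbitrary, but common to all clients.

The protocol is *zero-respecting* (Carmon et al., 2020) if the server's models, corrections and output are nonzero only in coordinates where it has received a nonzero entry. Algorithm 1 with $x^0=0$ is of this kind.

**Theorem 5.6.** *Let $\chi\ge2$ and $r\ge0$, and let $n$ be a multiple of $4$. Suppose all clients participate and use exact gradients. Half of them run Adam with parameters $(\beta_1,\beta_2,\epsilon)$, and half with $(\beta_1,\beta_2,\epsilon/\chi)$. There are strongly convex quadratics $f_i$ on $\mathbb R^{2r+2}$, with $\mu\ge\frac12$, $L\le1+2\chi$ and $\|x^*\|\le1$, on which the output $\hat x$ of every zero-respecting protocol with $r$ refreshes satisfies*

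$$\|\hat x-x^*\|\ \ge\ \chi^{-3/2}\exp\Big(-\frac{4(2r+3)}{\sqrt\chi}\Big).\tag{8}$$

*The same holds with a running maximum of $v$. It also holds for $\epsilon=0$, with $0/0=0$, in which case all clients run the same optimizer.*

**Novelty in the Proof.** Classical chain arguments let every communication round reveal a new coordinate. We pair each client with a reflected and rescaled copy. Their gradients do not cancel in the next coordinate, but their Adam updates cancel exactly. Model averaging then stalls until the next refresh.

**Remark.** By (8), an error of $O(T^{-1/2})$ requires $r\ge\frac{\sqrt\chi}{16}\log T-O(1)$ for fixed $\chi$. For $\epsilon>0$ and $\beta_1\le\beta_2$, these instances satisfy both assumptions with constants independent of $r$. Since Theorem 5.4 is dimension-free, the number of refreshes needed on this class is $\Theta(\log T)$. By contrast, SGD with $S=n$ and $K=1$ is efficient without any refresh (Polyak & Juditsky, 1992).

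## 6 Conclusion

Under gradient noise, a pre-estimation correction must cancel the optimizer's own offset as well as client drift. Integrating the global tracker does so and yields the optimal covariance with $\Theta(\log T)$ refreshes.

The results have limits. They require strong convexity and bounded noise, and the constants are conservative and grow as $\epsilon\to0$. The two bounds match in $T$ but not in the conditioning. The lower bound uses a dimension of order $\log T$, and it does not cover corrections that change between refreshes, such as error feedback. We have not evaluated the method experimentally.

# Appendix

## A Analysis of FA-IGC (Theorem 5.4 and Proposition 5.5)

Write

$$F=\Lambda f,\quad \mu'=\Lambda\mu,\quad b=b(x^*),\quad z^j=a^j-b,\quad p=S/n,\quad \gamma_j=\Gamma/N_j .$$

Let $I_{i,t}$ indicate that client $i$ takes part in round $t$. Let $\bar\xi_{i,t}(x)$ be the mean of $\xi_i(x;\zeta)$ over its $K$ samples in that round. Constants $C$ and $O(\cdot)$ have the dependence stated in the theorem, and $N$ is assumed to exceed such a constant.

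**The mean response.** Fading memory gives

$$\|\Phi_i(e;x)-\Phi_i(e';x')\|\le A\big(\|e-e'\|+\ell\|x-x'\|\big).\tag{9}$$

In particular $\bar c\le c\le A$. By strong convexity, $c\|b(x)-b\|\le\|\Phi(b;x)\|=\|\Phi(b;x)-\Phi(b;x^*)\|$. Hence

$$\|b(x)-b\|\le(A\ell/c)\,\|x-x^*\|.\tag{10}$$

If $\|e-b(x)\|\le R$, then

$$\langle e-b(x),\Phi(e;x)\rangle\ge\max\big\{\|\Phi(e;x)\|^2/A,\ \bar c\,\|e-b(x)\|^2\big\}.\tag{11}$$

The first bound is cocoercivity of the gradient of an $A$-smooth convex function. For the second, let $s=\|e-b(x)\|$. Strong convexity gives the lower bound $cs^2$ when $s\le1$. Monotonicity along the ray from $b(x)$ then gives $cs$ when $s>1$.

**Stopping.** Let $\tau$ be the first round at whose start one of the following holds:

- $\|x_t-x^*\|>R/\mu+1$;
- the current $a^j$ has norm greater than $R$;
- some client was never sampled during a completed epoch.

Before $\tau$, all optimizer inputs and outputs are $O(1)$, and all local iterates are within $O(1/N_j)\le1$ of $x_t$. This follows by induction on the local steps. The input is

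$$\big(g-\nabla f_i(x^*)\big)-\big(y_i^j-\nabla f_i(x^*)\big)+\Lambda y^j+a^j ,$$

which is $O(1)$ while all earlier iterates are within $R/\mu+2$ of $x^*$. The output is at most $A$ times the largest input, and the $K$ step sizes sum to $\gamma_j$.

**The denoised path.** For a round $t$ of epoch $j\ge1$, put

$$e_{i,t}=\nabla f_i(x_t)-y_i^j+\Lambda y^j+a^j,\qquad \Psi_t=\frac1n\sum_i\Phi_i(e_{i,t};x_t).$$

Let $\tilde x_t=x_t$ at the start of the epoch, and $\tilde x_{t+1}=\tilde x_t-\gamma_j\Psi_t$ up to its end. Define

$$r_t=\nabla F(\tilde x_t)+z^j,\qquad \psi_j(t)^2=\frac1{N_j}\sum_{s<t}\|\Psi_s\|^2,\qquad q_j(t)=\frac{\mu'\Gamma}{32A}\,\psi_j(t)^2,$$

where $s$ ranges over rounds of epoch $j$. Write $\psi_j,q_j$ for the values at the end of the epoch, and set $\psi_0=q_0=0$.

**The Lyapunov function.** Let $x(z)$ minimize $F+\langle z,\cdot\rangle$, and define $w(x,z)\ge0$ by

$$w(x,z)^2=2\mu'\big[F(x)-F(x(z))+\langle z,x-x(z)\rangle\big].$$

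Strong convexity and smoothness give

$$\mu'\|x-x(z)\|\le w(x,z)\le\|\nabla F(x)+z\|\le\sqrt\kappa\,w(x,z).\tag{12}$$

We have $\nabla_z(w^2)=2\mu'(x-x(z))$ and $\nabla_x(w^2)=2\mu'(\nabla F(x)+z)$. So $w$ is $1$-Lipschitz in $z$ and $\mu'\sqrt\kappa$-Lipschitz in $x$. Let $w_t=w(\tilde x_t,z^j)$, with values $W_j$ and $W_j'$ at the start and end of epoch $j$. Set

$$U_j=(1+8\alpha)W_j^2+\|z^j\|^2+2q_{j-1}.$$

By (12), $U_1\le3(\Lambda LD+b_0)^2$. Finally, let $d_j=\max\|x_t-x^*\|$ over the rounds of epoch $j$.

*Proof of Theorem 5.4.* Take the errors $\omega_j$ from Lemma A.1 and the event $\mathcal E$ from Lemma A.2 below. Since $N_j\ge\sqrt N$,

$$\mathbb P(\mathcal E^c)\le C(J+M+1)e^{-\sqrt N/C}\le C/N^2 .$$

Write $\|X\|_{\mathcal E}=(\mathbb E[\|X\|^2\mathbf 1_{\mathcal E}])^{1/2}$. For $j>J$ and $l<j$, (5) gives $N_l\ge N(1-\alpha/4)^{j-l}$. Unrolling (17) therefore yields

$$\|U_j\|_{\mathcal E}\le(1-\alpha/2)^JU_1+C\sum_{l<j}\frac{(1-\alpha/2)^{j-l}}{N_l}\le\frac CN .$$

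By the definition of $U_j$ and the second part of (17),

$$\|z^j\|_{\mathcal E}\le C/\sqrt N,\qquad \|d_j^2\|_{\mathcal E}\le C/N\qquad(j>J).\tag{13}$$

Now apply (15) to an epoch $j>J$. Its last term has $\|\cdot\|_{\mathcal E}$-norm $O(1/N)$, by (13) and the fourth moment of $\omega_j$. By orthogonality of martingale differences,

$$\mathbb E\Big\|\frac1N\sum_tY_{i,t}\mathbf 1_{t<\tau}\Big\|^2\le\frac C{N^2}\sum_t\mathbb E\big[\|x_t-x^*\|^2\mathbf 1_{t<\tau}\big]\le\frac CN\Big(\frac1N+\mathbb P(\mathcal E^c)\Big)\le\frac C{N^2}.$$

Also $\nabla f(x_t)=H(x_t-x^*)+O(d_j^2)$. Averaging (15) over the clients and the last $M$ epochs gives

$$\Big\|\frac1M\sum_{j=J+1}^{J+M}y^{j+1}-H(\bar x-x^*)-\bar\xi\Big\|_{\mathcal E}\le\frac CN .$$

The update of $a$ makes the sum telescope:

$$\frac1M\sum_{j=J+1}^{J+M}y^{j+1}=\frac{z^{J+M+1}-z^{J+1}}{\alpha\Lambda M}.\tag{14}$$

By (13), the right side has $\|\cdot\|_{\mathcal E}$-norm at most $C/(M\sqrt N)$. Since $\|H^{-1}\|\le1/\mu$, this proves (6).

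The vector $\bar\xi$ is the mean of $MN$ bounded i.i.d. vectors, one per round, each with mean zero and covariance $\Sigma/(SK)$. The central limit theorem, (6) and $T/(MN)\to1$ give (7). The refresh count follows from $J\le1024h^{-1}\log N+1$. $\square$

**Lemma A.1** (Averaging). *There are random variables $\omega_j\ge N_j^{-1/2}$ with*

$$\mathbb E\,\omega_j^4\le C/N_j^2,\qquad \mathbb P\big(\omega_j>N_j^{-1/2}+s\big)\le Ce^{-N_js^2/C}\quad(s>0),$$

*such that the following hold.*

*(a) For $j\ge1$, $\|x_t-\tilde x_t\|\le C\omega_j$ for all $t\le\tau$ in epoch $j$, including its endpoint.*

*(b) Suppose all rounds of epoch $j\ge0$ precede $\tau$, and $\omega_j<1$. Then every client was sampled in that epoch, and $y_i^{j+1}=\frac1{N_j}\sum_t\nabla f_i(x_t)+O(\omega_j)$. More precisely,*

$$y_i^{j+1}=\frac1{N_j}\sum_t\Big[\nabla f_i(x_t)+\frac{I_{i,t}}p\bar\xi_{i,t}(x^*)+Y_{i,t}\Big]+O\big(\omega_j(\omega_j+d_j)\big),\tag{15}$$

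*where the $Y_{i,t}\mathbf 1_{t<\tau}$ are martingale differences and $\|Y_{i,t}\|\le C\|x_t-x^*\|$.*

*Proof.* Fix a client $i$, an input history $\mathsf H$ and a pair $\theta=(e,x)$, with $\mathsf H$ and $e$ bounded by a constant. Continue $\mathsf H$ with i.i.d. inputs $e+\xi_i(x;\zeta)$, and let $\bar u^{(l)}$ be the mean of the $K$ outputs in the $l$-th further round. Define

$$Q_i(\mathsf H;\theta)=\sum_{l\ge1}\big(\mathbb E\,\bar u^{(l)}-\Phi_i(\theta)\big).$$

Replacing $\mathsf H$ by an infinite i.i.d. history shows that the $l$-th term is $O(\vartheta^l)$. So $Q_i=O(1)$. Fading memory also shows that $Q_i$ is $C$-Lipschitz in $\mathsf H$ for the supremum norm. Each term is $C$-Lipschitz in $\theta$, and $\min(\vartheta^l,s)\le\vartheta^{l/2}\sqrt s$. Hence

$$\|Q_i(\mathsf H;\theta)-Q_i(\mathsf H;\theta')\|\le C\|\theta-\theta'\|^{1/2}.\tag{16}$$

If $\mathsf H^+$ is the history after one further round, the definition gives

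$$\mathbb E\big[\bar u^{(1)}+Q_i(\mathsf H^+;\theta)\big]=\Phi_i(\theta)+Q_i(\mathsf H;\theta).$$

Let $\mathsf H_t$ be the client's actual history before round $t$, and $\bar u_{i,t}$ its actual mean output in that round. With $\theta_t=(e_{i,t},x_t)$, define

$$Z_{i,t}=\frac1p\Big[I_{i,t}\bar u_{i,t}+Q_i(\mathsf H_{t+1};\theta_t)-Q_i(\mathsf H_t;\theta_t)\Big].$$

This vanishes when $I_{i,t}=0$. When $I_{i,t}=1$ and $t<\tau$, the actual inputs differ from $e_{i,t}+\xi_i(x_t;\zeta)$ by $O(1/N_j)$. Therefore $\mathbb E_tZ_{i,t}=\Phi_i(\theta_t)+O(1/N_j)$, where $\mathbb E_t$ conditions on the past before round $t$.

Define also

$$Y_{i,t}=\Big(\frac{I_{i,t}}p-1\Big)\big(\nabla f_i(x_t)-\nabla f_i(x^*)\big)+\frac{I_{i,t}}p\big(\bar\xi_{i,t}(x_t)-\bar\xi_{i,t}(x^*)\big).$$

After multiplication by $\mathbf 1_{t<\tau}$, the four sequences

$$Z_{i,t}-\mathbb E_tZ_{i,t},\qquad \frac{I_{i,t}}p-1,\qquad \frac{I_{i,t}}p\bar\xi_{i,t}(x^*),\qquad Y_{i,t}$$

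are martingale differences bounded by $C$. The first is omitted in epoch 0. For each sequence and client, take the largest norm of a partial sum over epoch $j$, divided by $N_j$. Let $\omega_j$ be $N_j^{-1/2}$ plus the sum of these quantities.

A Hilbert-space martingale with $k$ increments of norm at most $C$ reaches norm $s$ with probability at most $2e^{-s^2/(2kC^2)}$ (Pinelis, 1994, Theorem 3.5). This gives both bounds on $\omega_j$.

For (a), the server update is $x_{t+1}-x_t=-\frac{\gamma_j}{n}\sum_iI_{i,t}\bar u_{i,t}/p$. Substitute the definition of $Z_{i,t}$ and sum over the rounds. Within an epoch $\theta_t$ moves by $O(1/N_j)$ per round, so by (16) the $Q_i$ terms telescope to $O(\sqrt{N_j})$. The martingale contributes at most $N_j\omega_j$. Multiplying by $\gamma_j$ proves (a).

For (b), put $\varrho=\frac1{N_j}\sum_t(I_{i,t}/p-1)$. Then $|\varrho|\le\omega_j<1$, so client $i$ was sampled. Its mean raw gradient in round $t$ is $\nabla f_i(x_t)+\bar\xi_{i,t}(x_t)+O(1/N_j)$. The definition of the tracker thus gives

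$$(1+\varrho)\big(y_i^{j+1}-\nabla f_i(x^*)\big)=\frac1{N_j}\sum_t\Big[\nabla f_i(x_t)-\nabla f_i(x^*)+\frac{I_{i,t}}p\bar\xi_{i,t}(x^*)+Y_{i,t}\Big]+O(1/N_j).$$

Since $y_i^{j+1}-\nabla f_i(x^*)=O(1)$, the first estimate in (b) follows. That estimate improves the bound to $y_i^{j+1}-\nabla f_i(x^*)=O(d_j+\omega_j)$, which gives (15). $\square$

**Lemma A.2** (Contraction). *Let $\bar\omega_j=\omega_j+\omega_{j-1}$. There is a constant $\omega_*\in(0,1)$ such that, on $\mathcal E=\{\max_j\omega_j\le\omega_*\}$, the run is never stopped and, for $j\ge1$,*

$$U_{j+1}\le(1-\alpha/2)U_j+C\bar\omega_j^2,\qquad d_j^2\le C(U_j+\bar\omega_j^2).\tag{17}$$

*Proof.* We argue by induction on the rounds. The hypothesis is that every round so far precedes $\tau$ and, from epoch 1 on, satisfies $\|r_t\|\le R/2$. It holds throughout epoch 0. Steps 1–3 derive consequences of the hypothesis, and Step 4 extends it by one round.

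*Step 1: one round.* Write $\phi_t=\Phi(b+r_t;\tilde x_t)$ and $\Psi_t=\phi_t+\pi_t$.

By Lemma A.1(b), up to an error $O(\omega_{j-1})$, the vector $e_{i,t}-\nabla F(x_t)-a^j$ equals $\nabla(f_i-F)(x_t)$ minus the mean of $\nabla(f_i-F)$ over the previous epoch. The function $f_i-F$ is $\Delta$-smooth. The denoised paths in the two epochs have lengths at most $\Gamma\psi_j(t)$ and $\Gamma\psi_{j-1}$. So (9) and Lemma A.1(a) give

$$\|\pi_t\|\le A\Delta\Gamma\big(\psi_j(t)+\psi_{j-1}\big)+C\bar\omega_j .$$

By (4), $\Delta^2\Gamma^2\le\bar c/(1024A^3)$. Hence

$$\frac{5\|\pi_t\|^2}{\bar c}\le\frac{\psi_j(t)^2+\psi_{j-1}^2}{64A}+C\bar\omega_j^2.\tag{18}$$

Let $\nu=\|b(\tilde x_t)-b\|$. Since $\nu\le2b_0\le R/2$, (11) applies at $e=b+r_t$. Averaging its two bounds gives

$$\langle r_t,\phi_t\rangle\ge\frac{\|\phi_t\|^2}{2A}+\frac{\bar c}2\Big(\frac{\|r_t\|^2}2-\nu^2\Big)-\nu\|\phi_t\|\ge\frac{\|\phi_t\|^2}{4A}+\frac{\bar c}4\|r_t\|^2-\frac{3A}2\nu^2 .$$

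We have $\|\tilde x_t-x^*\|\le\|r_t-z^j\|/\mu'$. So (10) and (3) give $A\nu^2\le2\iota\bar c(\|r_t\|^2+\|z^j\|^2)$. We also have

$$\|\phi_t\|^2\ge\tfrac12\|\Psi_t\|^2-\|\pi_t\|^2,\qquad |\langle r_t,\pi_t\rangle|\le\tfrac{\bar c}{16}\|r_t\|^2+\tfrac4{\bar c}\|\pi_t\|^2 .$$

Together these imply

$$\langle r_t,\Psi_t\rangle\ge\frac{\|\Psi_t\|^2}{8A}+\frac{\bar c}8\|r_t\|^2-3\iota\bar c\|z^j\|^2-\frac{5\|\pi_t\|^2}{\bar c}.$$

For large $N$ we have $\gamma_j\Lambda L\le1/(8A)$. Smoothness of $F$ then gives

$$w_{t+1}^2\le w_t^2-2\mu'\gamma_j\Big(\langle r_t,\Psi_t\rangle-\frac{\|\Psi_t\|^2}{16A}\Big).$$

Combining the last two displays with (18) and $h=\bar c\mu'\Gamma$, we obtain

$$w_{t+1}^2+4q_j(t+1)+\frac{h\|r_t\|^2}{4N_j}\le w_t^2+4q_j(t)+\frac{B_j(t)}{N_j},\tag{19}$$

where

$$B_j(t)=q_j(t)+q_{j-1}+6h\iota\|z^j\|^2+C\bar\omega_j^2 .$$

The quantity $B_j(t)$ is nondecreasing in $t$. Summing (19) over the rounds of the epoch before $t$ therefore yields

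$$w_t^2\le W_j^2+q_{j-1}+6h\iota\|z^j\|^2+C\bar\omega_j^2\le U_j+C\bar\omega_j^2.\tag{20}$$

*Step 2: one epoch.* For a completed epoch, let $\rho^2=\frac1{N_j}\sum_t\|r_t\|^2$, and let $B_j$ be the final value of $B_j(t)$. Summing (19) over the epoch gives

$$W_j'^2+4q_j+h\rho^2/4\le W_j^2+B_j .$$

Summing it from $t$ to the end, and using $w_t\le\|r_t\|$, gives $W_j'^2\le\|r_t\|^2+B_j$ for every $t$. Hence $W_j'^2\le\rho^2+B_j$.

Add $32\alpha$ times this inequality to the previous display. Since $h=512\alpha\le1$ and $\iota\le2^{-15}$,

$$(1+32\alpha)W_j'^2+2q_j+64\alpha\rho^2\le W_j^2+\tfrac98q_{j-1}+\tfrac\alpha8\|z^j\|^2+C\bar\omega_j^2.\tag{21}$$

*Step 3: the refresh.* By Lemma A.1,

$$z^{j+1}=(1-\alpha)z^j+\alpha\Big(\frac1{N_j}\sum_tr_t+O(\omega_j)\Big).$$

Convexity of the squared norm gives

$$\|z^{j+1}\|^2\le(1-\alpha)\|z^j\|^2+2\alpha\rho^2+C\omega_j^2.\tag{22}$$

The Lipschitz bounds on $w$ give $W_{j+1}\le W_j'+\alpha(\rho+\|z^j\|)+C\omega_j$. Square this using $(s+s')^2\le(1+16\alpha)s^2+(1+\frac1{16\alpha})s'^2$, and multiply by $1+8\alpha$:

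$$(1+8\alpha)W_{j+1}^2\le(1+32\alpha)W_j'^2+\tfrac\alpha4\big(\rho^2+\|z^j\|^2\big)+C\omega_j^2.\tag{23}$$

Adding (21)–(23), we get

$$U_{j+1}\le W_j^2+\big(1-\tfrac{5\alpha}8\big)\|z^j\|^2+\tfrac98q_{j-1}+C\bar\omega_j^2\le(1-\alpha/2)U_j+C\bar\omega_j^2 .$$

*Step 4: closing the induction.* Suppose the hypothesis holds before a round $t$ of epoch $j\ge1$. For a small enough constant $\omega_*$, the recursion just proved gives $U_j\le U_1+1$. Likewise (20) gives $w_t^2\le U_1+2$, and Lemma A.1(a) gives $\|x_t-\tilde x_t\|\le1$.

By the choice of $R$, $\kappa(U_1+2)\le R^2/4$. Hence $\|z^j\|\le R/2$, and $\|r_t\|\le R/2$ by (12). It follows that $\|a^j\|\le R$ and $\|x_t-x^*\|\le R/\mu+1$. By Lemma A.1(b), every client was sampled in each completed epoch. So $t<\tau$, and the induction continues.

The bound on $d_j$ follows from (12), (20) and $\|x_t-x^*\|\le(\|r_t\|+\|z^j\|)/\mu'+C\omega_j$. $\square$

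*Proof of Proposition 5.5.* Now $z^j\equiv-b$ and $\iota=0$. The $z^j$ terms vanish from (19)–(21), and $W_{j+1}\le W_j'+C\omega_j$. So $U_j'=U_j-\|b\|^2$ satisfies the recursion in (17), and Step 4 is unchanged. Moreover $w_t^2\le U_j'+C\bar\omega_j^2$. Unrolling as before gives $\|w_t^2\|_{\mathcal E}\le C/N$ in the last $M$ epochs. By (12) and Lemma A.1(a), $\bar x$ converges in probability to $x(-b)$, which solves $\nabla f(x)=b$. $\square$

## B Verification for Adam and Other Optimizers (Proposition 5.3)

**(a)** Work in one coordinate of one client, and put $s=\sqrt v$ and $\lambda_l=(1-\beta_2)\beta_2^l$. Write $m=\varpi\sum_lp_lg_l$, where $\varpi\in[1-\beta_1,1]$ and $(p_l)$ is a geometric distribution with ratio $\beta_1$, truncated if momentum is reset.

*Fading memory.* Since $\beta_1\le\beta_2$, Jensen's inequality gives $|m|\le\sum_l\beta_2^l|g_l|\le s/(1-\beta_2)$. Also, $s$ is a weighted Euclidean norm of the inputs. For two input sequences, therefore,

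$$|u-u'|\le\frac{|m-m'|}\epsilon+\frac{|s-s'|}{(1-\beta_2)\epsilon}\le\frac2{\epsilon\sqrt{1-\beta_2}}\sum_l\beta_2^{l/2}|g_l-g_l'| .$$

Minkowski's inequality gives the vector bound with $\vartheta=\sqrt{\beta_2}$. If the hyperparameters differ, take the worst constants over the clients.

*Monotone response.* Let $g_l=e+\xi_l$ with i.i.d. $|\xi_l|\le\sigma$, and put $\varphi(s)=(s+\epsilon)^{-2}$. The numbers $E_l=\mathbb E[|g_l|\varphi(s)]$ are nondecreasing in $l$. To see this, take $l<l'$, and let $\tilde s$ be $s$ with $g_l$ and $g_{l'}$ exchanged. Then $s^2-\tilde s^2=(\lambda_l-\lambda_{l'})(g_l^2-g_{l'}^2)$ and $\varphi$ is decreasing, so

$$E_l-E_{l'}=\tfrac12\,\mathbb E\big[(|g_l|-|g_{l'}|)(\varphi(s)-\varphi(\tilde s))\big]\le0 .$$

The distribution $(p_l)$ is stochastically smaller than $(\lambda_l)$. Thus

$$\mathbb E[|m|\varphi(s)]\le\varpi\sum_lp_lE_l\le\varpi\sum_l\lambda_lE_l\le\varpi\,\mathbb E[s\varphi(s)].$$

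The output $u$ is Lipschitz in $e$, and $|\partial s/\partial e|\le1$ almost everywhere. Hence, for almost every $e$,

$$\frac{d}{de}\mathbb E\,u\ \ge\ \mathbb E\Big[\frac\varpi{s+\epsilon}-|m|\varphi(s)\Big]\ \ge\ \varpi\epsilon\,\mathbb E\,\varphi(s)\ \ge\ \frac{(1-\beta_1)\epsilon}{(|e|+\sigma+\epsilon)^2}.\tag{24}$$

Each coordinate of $\Phi(\cdot\,;x)$ is therefore an increasing function of the same coordinate of $e$. So $\Phi(\cdot\,;x)$ is the gradient of a separable convex function.

All inputs are nonnegative when $e=\sigma$ and nonpositive when $e=-\sigma$. So each coordinate of $b(x)$ lies in $[-\sigma,\sigma]$. Let $c_0$ be the smallest bound (24) on this interval, over all clients. Then

$$\|b(x)\|\le\|\Phi(0;x)\|/c_0\le A\sigma/c_0=:b_0 .$$

Applying (24) for $|e|\le b_0+1$ gives $c$.

**(b)** Fading memory follows from the Lipschitz continuity of $\nabla\mathcal K$ and the decay of $(p_l)$. The map $\Phi(\cdot\,;x)$ is the gradient of

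$$e\mapsto\frac1n\sum_i\mathbb E\,\mathcal K(e+\tilde\xi_i),\qquad \tilde\xi_i=\sum_lp_l\xi_i(x;\zeta_l),\quad\|\tilde\xi_i\|\le\sigma .$$

This function is convex, and it is strongly convex on bounded sets uniformly in $x$. Its value at $0$ is at most $\max_{\|m\|\le\sigma}\mathcal K(m)$. It tends to infinity with $\|e\|$ uniformly in $x$, because $\mathcal K$ is convex with a strict minimum. So its minimizer is bounded uniformly in $x$. $\square$

## C Lower Bound on the Number of Refreshes (Theorem 5.6)

Let $d=2r+2$, and use the convention $x_0=x_{d+1}=0$, where subscripts now denote coordinates. Let $P$ be either the odd or the even integers in $\{0,\dots,d\}$. Divide the clients equally among four types:

$$f_{P,+}(x)=\tfrac12\|x\|^2+\tfrac\chi2\sum_{k\in P}(x_k-x_{k+1})^2-x_1,$$

$$f_{P,-}(x)=\frac1\chi\Big[\tfrac12\|x\|^2+\tfrac\chi2\sum_{k\in P}(x_k+x_{k+1})^2-x_1\Big].$$

The $+$ clients use $\epsilon$ and the $-$ clients use $\epsilon/\chi$. Each loss splits into disjoint blocks of at most two coordinates, so $L\le1+2\chi$. The average is $\mu$-strongly convex with $\mu=\frac12(1+1/\chi)=\|\nabla f(0)\|$. Hence $\|x^*\|\le1$.

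**Each refresh reveals at most two coordinates.** We claim that, while at most $j\le r$ refreshes have occurred:

- all corrections are supported in $\{1,\dots,2j\}$;
- all server models and averaged local models are supported in $\{1,\dots,2j+1\}$;
- all local gradients are supported in $\{1,\dots,2j+2\}$.

We use induction on the rounds. Put $k=2j+1$. By the induction hypothesis and the zero-respecting property, every round so far has started with coordinates $k+1,\dots,d$ equal to zero. The corrections have always vanished in coordinates $k,\dots,d$.

The odd clients have the block $(k,k+1)$. On this block, the $-$ loss is the $+$ loss with $x_{k+1}$ reflected, divided by $\chi$. Adam acts coordinatewise and is odd in its input history. Its output is unchanged when the inputs and $\epsilon$ are both divided by $\chi$. The same is true with a running maximum.

Both types start every round at the same point, which the reflection fixes. By induction over all local steps so far, their iterates agree in coordinate $k$ and are opposite in coordinate $k+1$.

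Every other block that meets $\{k+1,\dots,d\}$ lies inside that set. Such a block has zero iterates, gradients and moments throughout. So the averaged model vanishes beyond coordinate $k$, and all gradients vanish beyond coordinate $k+1$. The next refresh therefore reveals nothing beyond coordinate $2j+2$. This proves the claim, and with $j=r$ it gives $\hat x_d=0$.

**The last coordinate of the minimizer.** Define $s>0$ by

$$\cosh s=\frac{(1+\chi)^2}{\chi(\chi-1)} .$$

The equation $\nabla f(x)=0$ reads

$$(\chi-1)\big(2x_k\cosh s-x_{k-1}-x_{k+1}\big)=2(1+1/\chi)\,\mathbf 1_{k=1},\qquad 1\le k\le d .$$

Its solution is

$$x_k^*=\frac{2(1+1/\chi)}{\chi-1}\cdot\frac{\sinh(s(d+1-k))}{\sinh(s(d+1))}.$$

For $\chi\ge2$ we have $3/\chi\le\cosh s-1\le7/\chi$. Hence $s\le4/\sqrt\chi$ and $\sinh s\ge\sqrt{6/\chi}$. Therefore

$$\|\hat x-x^*\|\ge x_d^*\ge\chi^{-3/2}e^{-4(d+1)/\sqrt\chi},$$

which is (8). $\square$
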